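# OPTIMALITY ANALYSIS OF LMS AND NLMS ADAPTIVE ALGORITHMS UNDER A MEMORY LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much memory an arbitrary algorithm needs in order to improve on NLMS. We consider a long filter of $N$ weights, run for a number of steps proportional to $N$, with Gaussian initial weights, drift and nonzero measurement noise. The input vectors are independent, with any known common distribution of bounded covariance. The reference is optimally tuned NLMS, with a precomputed matrix gain if the input is not isotropic. Three results are proved: (i) no algorithm with memory $NR=o(N^2)$ is asymptotically better if descriptions of one input vector at rate $R\log(eN/R)$ capture a vanishing amount of its energy, (ii) some algorithm with memory $NR$ is better if rate $R\ge 25\log N$ captures a fixed amount and the input excites all directions, and (iii) for iid input elements with any fixed zero-mean, finite-variance law, the memory threshold has order $N^2$, and below it the NLMS learning and tracking curves are optimum.

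## INTRODUCTION

The least mean square (LMS) and normalized LMS (NLMS) algorithms store one weight vector, whereas the Kalman filter also stores an $N\times N$ matrix. For the first two, the classical design problem is the choice of gain [1-3]. Hsia [1] treated both for independent input vectors with independent and identically distributed (iid) elements of kurtosis $\gamma$. He obtained the optimum convergence ratios $1-1/(N+\gamma-1)$ and $1-1/N$, and he proposed gains for a drifting system. The NLMS ratio does not involve the input distribution. This raises the question whether it is a limit for every economical algorithm, and if so, for which inputs.

The closest known limits concern Gaussian inputs. Sharan, Sidford and Valiant [4] showed that, with $N^2/4$ bits and exponentially small noise, a very small error $\epsilon$ requires $\Omega(N\log\log(1/\epsilon))$ samples. Recent preprints [5] obtain the correct order $\Omega(N\log(1/\epsilon))$ for noiseless Gaussian data. Manoel et al. [6] found sharp curves for Gaussian inputs among procedures that retain only posterior marginals. For learning over finite sets, Garg, Raz and Tal [7] gave a general sufficient condition for a memory lower bound. None of these gives the best learning curve over all algorithms for a general input distribution.

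Our purpose is to find that curve and the memory at which it ceases to be best. We assume independent input vectors, a Gaussian system with nonzero noise, and a horizon proportional to $N$. Up to a logarithmic factor, and under an excitation condition for the converse, the answer is that NLMS can be beaten exactly when the algorithm can afford to store crude descriptions of about $N$ input vectors. The lower bound uses no symmetry, density or higher moment of the input. The threshold cannot be read from the fourth moments used in convergence analysis: two inputs with identical fourth moments can need memory of order $N^2$ and $O(N\log N)$, respectively.

The proof borrows the Cauchy–Schwarz argument of Van Trees [8], the notion of a Stein kernel [9], and the conditioning device of [10,11].

## MODEL AND ALGORITHMS

We use the nonstationary system of [1],

$$y_k=x_k^Tw_k^*+n_k,\qquad w_{k+1}^*=a\,w_k^*+\xi_k. \tag{1}$$

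Here $w_0^*\sim\mathcal N(0,I)$, $n_k\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, $\xi_k\sim\mathcal N(0,\omega I/N)$ and $a=1-\lambda/N$, where $\omega,\lambda\ge0$. The stationary case is $\omega=\lambda=0$. The $x_k$ are copies of a random vector $x$, scaled so that

$$E[xx^T]\preceq I/N. \tag{2}$$

All these variables are independent. We fix $t>0$ and consider $k\le tN$, with $N$ sufficiently large. Unless stated otherwise, positive constants $c,C$ depend only on $\sigma,\omega,\lambda,t$. Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}A^TB$.

An *algorithm with memory $M$* has a state $S_k$ taking at most $e^M$ values, with $S_0$ fixed and

$$S_{k+1}=F_k(S_k,x_k,y_k).$$

Its estimate is $\hat w_k(S_k)$. These maps are arbitrary measurable functions, and they may depend on the input distribution and the parameters. Independent randomization does not help, as one sees by conditioning on it. Let $D_k(M)$ be the infimum of $E\|w_k^*-\hat w_k\|^2/N$ over all such algorithms.

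The *reference filter* starts from $w_0=0$, $V_0=I$ and uses

$$d_k=\sigma^2+x_k^TV_kx_k,\quad K_k=V_kx_k/d_k,\quad Y_k=d_kK_kK_k^T,\quad e_k=y_k-x_k^Tw_k,$$

$$w_{k+1}=a(w_k+K_ke_k),\qquad V_{k+1}=a^2(V_k-EY_k)+\omega I/N. \tag{3}$$

The matrices $V_k$ do not depend on the data. Averaged Kalman recursions of this kind are well known; see, for example, [12,13]. If the input is isotropic in the sense that $E[xx^T\mid\|x\|]=\|x\|^2I/N$, then $V_k=v_kI$ and (3) is the regularized NLMS algorithm

$$w_{k+1}=a\Big(w_k+\frac{x_ke_k}{\sigma^2/v_k+\|x_k\|^2}\Big). \tag{4}$$

Put $A_k=I-K_kx_k^T$ and $\varepsilon_k=w_k^*-w_k$. Direct calculation gives

$$\varepsilon_{k+1}=a(A_k\varepsilon_k-K_kn_k)+\xi_k, \tag{5}$$

$$A_kV_kx_k=\sigma^2K_k,\qquad A_kV_k=A_kV_kA_k^T+\sigma^2K_kK_k^T=V_k-Y_k. \tag{6}$$

Hence $E[\varepsilon_k\varepsilon_k^T]=V_k$, and the reference filter has error $D_k^*=\operatorname{tr}V_k/N$ per weight.

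From $V_k\preceq(1+\omega t)I$ and $EY_k\preceq V_k^2/(N\sigma^2)$ we obtain

$$cI\preceq V_k\preceq CI,\qquad \|V_{k+1}-V_k\|\le C/N,\qquad c\le\frac{d_k}{1+\|x_k\|^2}\le C. \tag{7}$$

Thus $\|K_k\|$, $\|A_k\|$ and $\|Y_k\|_F$ are at most $C$. By (2),

$$\|EA_k-I\|\le C/N,\qquad E[A_k^TA_k]\preceq(1+C/N)I. \tag{8}$$

## CONDITION FOR OPTIMALITY

Define the normalized input $z=x/\sqrt{1+\|x\|^2}$, so that $\|z\|\le1$ and $E[zz^T]\preceq I/N$. The energy captured by a description of rate $R$ is

$$\rho(R)=\sup\big\{E(q^Tz)^2:\ \|q\|\le1,\ I(z;q)\le R\big\}. \tag{9}$$

The supremum is over random vectors $q$ jointly distributed with $z$, and $I(\cdot\,;\cdot)$ is mutual information. Replacing $q$ by zero with independent probability $1-1/b$ shows that

$$\rho(bR)\le b\,\rho(R),\qquad b\ge1. \tag{10}$$

**Theorem 1**

For every input distribution satisfying (2), every $1\le R\le N$ and every $k\le tN$,

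$$D_k(NR)\ \ge\ D_k^*-C\Big[\rho\Big(R\log\frac{eN}{R}\Big)+\frac RN\Big]^{1/3}. \tag{11}$$

Proof: Fix an algorithm with memory $M=NR$. We bound its advantage by what it remembers of the sample covariance of a block of inputs. That quantity is bounded independently in Theorem 2.

*Step 1: an integration by parts formula.* Fix an even block length $m\le N$ and put $\delta=m/N$. Let $\mathcal H_j$ be the $\sigma$-field generated by $w_0^*,w_1^*,\dots,w_{jm}^*$ and $S_0,S_m,\dots,S_{jm}$. Starting from $U_0=0$ and $r_0=0$, define

$$U_{k+1}=a^2(A_kU_k-\tilde Y_k),\qquad r_{k+1}=aA_k\big(r_k+U_kx_kn_k/\sigma^2\big), \tag{12}$$

where $\tilde Y_k=Y_k-EY_k$. There is one modification: when $k+1=jm$, we replace $U_{k+1}$ by its conditional expectation given $\mathcal H_j$. The variables $(U_k,r_k,\varepsilon_k,w_k^*,S_k)$ are jointly independent of $(x_k,n_k,\xi_k)$.

Let $f(w,S)\in\mathbb R^N$ be continuously differentiable in $w$, with $f$ and its Jacobian $\nabla f$ of at most linear growth. We claim that

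$$E\big[(\varepsilon_k-r_k)^Tf(w_k^*,S_k)\big]=E\big\langle V_k+U_k,\nabla f(w_k^*,S_k)\big\rangle. \tag{13}$$

For $k=0$ this is Gaussian integration by parts. Assume it at time $k$. With $\phi$ the noise density, set

$$g(w,S)=Ef(aw+\xi_k,S),$$

$$G(w,S)=E\int A_k^T\,g\big(w,F_k(S,x_k,y)\big)\,\phi(y-x_k^Tw)\,dy.$$

Since $A_k$ is bounded and $E\|x\|<\infty$, the function $G$ is admissible and can be differentiated under the integral. No derivative of $F_k$ occurs. Applying (13) to $G$ gives

$$E\big[(A_k(\varepsilon_k-r_k))^Tg\big]=E\langle A_k(V_k+U_k),\nabla g\rangle+E\big[n_k\,(A_k(V_k+U_k)x_k)^Tg\big]/\sigma^2,$$

where $g$ is evaluated at $(w_k^*,S_{k+1})$.

Move the last term to the left, use $A_kV_kx_k=\sigma^2K_k$, and multiply by $a$. Then use $\nabla g=aE\nabla f$ and add the identity $E[\xi_k^Tf]=(\omega/N)E\operatorname{tr}\nabla f$. By (5), (6) and (12), the result is (13) at time $k+1$. The conditioning at a block end preserves it, because $\nabla f(w_{jm}^*,S_{jm})$ is $\mathcal H_j$-measurable.

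*Step 2: the error bound.* By induction $EU_k=0$. By (5) and (12),

$$E[r_{k+1}\varepsilon_{k+1}^T]=a^2E[A_kr_k\varepsilon_k^TA_k^T]-a^2E[A_kU_kx_kK_k^T],$$

so independence and induction give $E[r_k\varepsilon_k^T]=0$.

Take $f(w,S)=w-\hat w_k(S)$ in (13). The right side is $\operatorname{tr}V_k$, and the Cauchy–Schwarz inequality yields

$$E\|w_k^*-\hat w_k\|^2\ge\frac{(\operatorname{tr}V_k)^2}{\operatorname{tr}V_k+E\|r_k\|^2}\ge\operatorname{tr}V_k-E\|r_k\|^2.$$

By (2), (8) and (12),

$$E\|r_{k+1}\|^2\le(1+C/N)E\|r_k\|^2+(C/N)E\|U_k\|_F^2.$$

Therefore

$$E\|w_k^*-\hat w_k\|^2\ge\operatorname{tr}V_k-C\max_{l\le k}E\|U_l\|_F^2. \tag{14}$$

*Step 3: the size of $U$.* Define

$$\kappa=\sup_H\ \frac1m\,E\Big\|E\Big[\sum_{l=1}^mz_lz_l^T\,\Big|\,H\Big]\Big\|_F^2, \tag{15}$$

where the $z_l$ are independent copies of $z$ and $H$ ranges over random variables with $I(z_1,\dots,z_m;H)\le M$.

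By (8), every product $\Psi$ of at most $m$ consecutive factors $a^2A_l$ satisfies

$$\|E\Psi-I\|\le C\delta,\qquad E[(\Psi-I)^T(\Psi-I)]\preceq C\delta I. \tag{16}$$

Iterating (12) over the block $jm\le l<(j+1)m$ gives

$$U_{(j+1)m}=E[\Psi U_{jm}-Z\mid\mathcal H_{j+1}],\qquad Z=a^2\sum_l\Psi_l\tilde Y_l.$$

Here $\Psi$ is the product over the whole block, and $\Psi_l$ is the product over its indices greater than $l$. Both $\Psi$ and $Z$ are independent of $\mathcal H_j$, and $EZ=0$.

Thus $U_{(j+1)m}$ is the sum of the $\mathcal H_j$-measurable term $(E\Psi)U_{jm}$ and a term with conditional mean zero given $\mathcal H_j$. Writing $u_j=E\|U_{jm}\|_F^2$, we obtain from (16)

$$u_{j+1}\le(1+C\delta)u_j+2E\|E[Z\mid\mathcal H_{j+1}]\|_F^2. \tag{17}$$

We simplify $Z$ twice. First, the terms $(\Psi_l-I)\tilde Y_l$ are mutually orthogonal, since the earlier $\tilde Y_l$ in any pair is centered and independent of the other factors. By (16), replacing each $\Psi_l$ by $I$ changes $Z$ by at most $C\delta m$ in mean square.

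Second, (7) gives $Y_l=\beta_lV_lz_lz_l^TV_l$ with $c\le\beta_l\le C$. Replacing the two displayed factors $V_l$ by $V_{jm}$ changes the centered sum by at most $C\delta^2m$ in mean square.

What remains is the centered version of $a^2V_{jm}(\sum\beta_lz_lz_l^T)V_{jm}$. Variance is at most the second moment, and the Frobenius norm is monotone on positive semidefinite matrices. Hence

$$E\|E[Z\mid\mathcal H_{j+1}]\|_F^2\le C\delta m+C\,E\Big\|E\Big[\sum_lz_lz_l^T\,\Big|\,\mathcal H_{j+1}\Big]\Big\|_F^2.$$

The inputs of the block are independent of $\mathcal H_j$ and the true weights taken together. The only other variable generating $\mathcal H_{j+1}$ is one state, whose entropy is at most $M$. The last expectation is therefore at most $m\kappa$.

There are at most $t/\delta$ complete blocks, so (17) gives $u_j\le CN(\delta+\kappa)$. Inside a block, the same expansion and orthogonality give $E\|U_l\|_F^2\le C(u_j+m)$. By (14),

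$$D_k(M)\ge D_k^*-C(\delta+\kappa). \tag{18}$$

*Step 4: choice of parameters.* Let $\theta\ge N^{-1/3}$ be the cube root in (11). If $\theta>1/4$, the claim follows from $D_k^*\le C$. Otherwise take an even $m\in[\theta N/2,\theta N]$ and $s=\lceil R/(8\theta^2)\rceil$. Since $R\le\theta^3N$, we have $R\le s\le m/2$. Moreover,

$$\frac M{ms}\le16\theta,\qquad \frac{2M}m+s\log\frac{5em}s\le\frac2{\theta^2}\,R\log\frac{eN}R.$$

Theorem 2 and (10) now give $\kappa\le C\theta$. Substitution in (18) proves (11). ∎

## INTERRELATIONSHIP BETWEEN MEMORY AND SAMPLE COVARIANCE

An algorithm might try to summarize a sample covariance matrix without describing any individual input. The next result limits how much this can save.

**Theorem 2**

Let $m\le N$ be even and let $1\le s\le m/2$ be an integer. Under (2), the quantity (15) satisfies

$$\kappa\le64\,\rho\Big(\frac{2M}m+s\log\frac{5em}s\Big)+88\,\frac mN+256\,\frac M{ms}. \tag{19}$$

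Proof: Fix $H$, and put $\delta=m/N$ and $h=m/2$. An independent random permutation of the $z_l$ preserves the sum in (15) and does not increase their information with $H$. We may therefore assume that they are exchangeable given $H$. Unconditionally they remain iid.

Independence and exchangeability give

$$h\,I(z_m;H,z_1,\dots,z_h)\le I(z_{h+1},\dots,z_m;H\mid z_1,\dots,z_h)\le M.$$

By the chain rule there is an integer $0\le r<h$ for which $H'=(H,z_1,\dots,z_r)$ satisfies

$$I(z_m;H')\le2M/m,\qquad I(z_m;z_{r+1}\mid H')\le4M/m^2. \tag{20}$$

Put $\Sigma=E[z_mz_m^T\mid H']$ and $\kappa'=mE\|\Sigma\|_F^2$. By exchangeability and Jensen's inequality, the expression in (15) is at most $\kappa'$.

Let $X$ have rows $z_{r+1}^T,\dots,z_m^T$. Draw $\tilde z$ from the conditional law of $z_m$ given $H'$, conditionally independently of $X$. Then

$$E\|X\tilde z\|^2=(m-r)E\|\Sigma\|_F^2\ge\kappa'/2. \tag{21}$$

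Let $Q$ be the spectral projection of $X^TX$ onto its eigenvalues at most 4. Put $b=XQ\tilde z$ and $b'=X(I-Q)\tilde z$. Then $\|X\tilde z\|^2=\|b\|^2+\|b'\|^2$ and $\|b\|\le2$. We bound three contributions.

*Large eigenvalues.* The diagonal entries of $XX^T$ are at most 1. Its off-diagonal entries have mean square at most $1/N$. The Hoffman–Wielandt inequality, applied to $XX^T$ and its diagonal, gives $E\|X^TX(I-Q)\|_F^2\le2m^2/N$. Consequently,

$$E\|b'\|^2=E\langle X^TX(I-Q),\Sigma\rangle\le\sqrt{2\delta\kappa'}. \tag{22}$$

*Large coordinates.* Let $b^{(s)}$ retain the $s$ coordinates of $b$ largest in magnitude. For each set of $s$ coordinates, choose a $1/2$-net of its unit sphere with at most $5^s$ points. The union of the nets has at most $(5em/s)^s$ points, and one of them, $p$, satisfies $p^Tb\ge\|b^{(s)}\|/2$.

The vector $q=QX^Tp/2$ has $\|q\|\le1$ and $q^T\tilde z\ge\|b^{(s)}\|/4$. Since $I(\tilde z;X)\le I(\tilde z;H')$, (20) gives

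$$I(\tilde z;q)\le B:=\frac{2M}m+s\log\frac{5em}s.$$

The vector $\tilde z$ has the law of $z$, so

$$E\|b^{(s)}\|^2\le16\rho(B). \tag{23}$$

*Small coordinates.* Every other coordinate of $b$ has square at most $4/s$. Hence

$$\|b-b^{(s)}\|^2\le2\sum_{l>r}\min\{(z_l^T\tilde z)^2,4/s\}+2\|b'\|^2. \tag{24}$$

For probability measures $P,P'$ and $0\le f\le1$,

$$E_{P'}f\le2E_Pf+2\int(\sqrt{dP}-\sqrt{dP'})^2\le2E_Pf+2\,\mathrm{KL}(P\|P').$$

Take $P$ and $P'$ to be the laws of $(H',z_{r+1},z_m)$ and $(H',z_{r+1},\tilde z)$. Their divergence is the conditional information in (20). Since $E(z_{r+1}^Tz_m)^2\le1/N$, each summand in (24) has mean at most $2/N+32M/(m^2s)$.

Combining (21)-(24), we obtain

$$\kappa'/2\le16\rho(B)+4\delta+\frac{64M}{ms}+3\sqrt{2\delta\kappa'}.$$

The inequality $3\sqrt{2\delta\kappa'}\le\kappa'/4+18\delta$ gives (19). ∎

## CONDITION FOR IMPROVEMENT

We now show that storing crude descriptions of the inputs is enough to beat the reference filter.

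**Theorem 3**

Assume (2), let $R\ge25\log N$, and let $k=\lfloor tN\rfloor$.

(i) $D_k(NR)\le D_k^*+o(1)$ as $N\to\infty$.

(ii) Suppose that, for constants $\eta,L>0$,

$$\rho(R)>\eta,\qquad E\big[xx^T1_{\{\|x\|\le L\}}\big]\preceq I/N\quad\text{and}\quad E\big[xx^T1_{\{\|x\|\le L\}}\big]\succeq\frac I{LN}. \tag{25}$$

Then $D_k(NR)\le D_k^*-c$ for all large $N$, where $c>0$ may also depend on $\eta$ and $L$. The middle condition in (25) already follows from (2).

Proof: We first prove (ii) with exact arithmetic, allowing constants to depend on $\eta,L$.

*Step 1: a codebook.* Choose $q$ in (9) with $E(q^Tz)^2\ge\eta$. The positive part of the information density of $(z,q)$ has mean at most $R+1$. Put $B=4(R+1)/\eta$. The event that $(q^Tz)^2\ge\eta/2$ and the information density is at most $B$ then has probability at least $\eta/4$.

Let $p(z)$ be its conditional probability given $z$. An independent draw from the law of $q$ realizes the event with probability at least $p(z)e^{-B}$. Among $\lceil e^B\rceil$ draws, one does so with probability at least $p(z)/2$. Thus some fixed codebook of this size has an encoder with

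$$E(q(z)^Tz)^2\ge\eta^2/16.$$

Run the reference filter and store $q_l=q(z_l)$ for $l<h$, where $h=\lfloor N\min(t/2,\eta/20)\rfloor$. The stored list $\mathcal Q$ occupies memory at most $0.45NR$.

*Step 2: the list reveals part of the error covariance.* Let $P_l$ be the covariance of $\varepsilon_l$ given all inputs. By (5),

$$P_{l+1}=a^2(A_lP_lA_l^T+\sigma^2K_lK_l^T)+\omega I/N.$$

If $P_l\preceq pV_l$ with $p\ge1$, then (6) and (7) give $P_{l+1}\preceq p(1+C/N)V_{l+1}$. Hence $\|P_l\|\le C$. For $h\le l\le k$, put $W_l=E[P_l\mid\mathcal Q]-V_l$. We claim that

$$E\|W_l\|_F^2\ge cN. \tag{26}$$

The covariance propagation map $\mathcal L_i(W)=a^2E[A_iWA_i^T]$ satisfies

$$\|\mathcal L_i(W)-W\|_F\le(C/N)\|W\|_F. \tag{27}$$

The terms linear in $K_i$ are covered by (8). For the quadratic term, if $\|W'\|_F=1$, then

$$E\big|(x_i^TWx_i)(K_i^TW'K_i)\big|\le C\,E\big[\|Wz\|\,\|V_iW'V_iz\|\big]\le(C/N)\|W\|_F.$$

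For $i<h$,

$$E[P_l\mid q_i]-V_l=-a^2\mathcal L_{l-1}\cdots\mathcal L_{i+1}\big(E[Y_i\mid q_i]-EY_i\big). \tag{28}$$

By (7), $\|E[Y_i\mid q_i]\|_F\ge cE[(q_i^Tz_i)^2\mid q_i]$, whereas $\|EY_i\|_F^2\le C/N$. By Step 1 and (27), the matrix (28) has mean square at least $c$. Since the $q_i$ are independent, these $h$ matrices are projections of $W_l$ onto mutually orthogonal subspaces. Bessel's inequality proves (26).

*Step 3: a correction.* During the last $h'=\lfloor c'N\rfloor$ steps, with $c'\le t/3$ to be chosen, accumulate from zero

$$g_{l+1}=g_l+J_le_l,\qquad J_l=A_lW_lx_l/d_l.$$

We have $\|J_l\|\,\|x_l\|\le C$ and $E\|J_le_l\|^2\le C$. For a unit vector $p$,

$$|p^TJ_l|\le C(|p^TW_lx_l|+|p^TV_lx_l|).$$

By (2), it follows that $\|E[J_lx_l^T\mid\mathcal Q]\|\le C/N$. As $E\|\varepsilon_l\|^2\le CN$, we get $E\|g_{l+1}\|^2\le(1+C/N)E\|g_l\|^2+C$, and hence $E\|g_l\|^2\le Ch'$.

By (6),

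$$E[(A_l\varepsilon_l-K_ln_l)e_l\mid x_l,\mathcal Q]=A_lW_lx_l.$$

Also $A_l^{-1}=I+V_lx_lx_l^T/\sigma^2$ is bounded when $\|x_l\|\le L$. Thus (25) and (26) give $E[\|A_lW_lx_l\|^2/d_l]\ge c$. Using (5) and (8),

$$E[\varepsilon_{l+1}^Tg_{l+1}]\ge E[\varepsilon_l^Tg_l]+c-C\sqrt{h'/N}.$$

For sufficiently small $c'$ this gives $E[\varepsilon_k^Tg_k]\ge cN$, while $E\|g_k\|^2\le CN$. For a small constant $\tau>0$, the estimate $w_k+\tau g_k$ therefore has mean square error at most $\operatorname{tr}V_k-cN$.

*Step 4: finite precision.* After each update, round $w_l$ and $g_l$ to $N^{-3}\mathbb Z^N$. By (8), the root mean square change in $w_l$ is $O(N^{-3/2})$. That in $g_l$ is then $O(N^{-1/2})$.

If either norm exceeds $N^2$, enter an absorbing state with output zero. This has probability $O(N^{-2})$ by Markov's inequality and a union bound, so it adds $o(1)$ to the error per weight. Each vector occupies memory at most $6N\log N$, and the total is below $NR$. This proves (ii). Rounding the reference filter alone proves (i). ∎

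## OPTIMUM CONVERGENCE RATE FOR IID ELEMENTS

For the inputs of [1], the conditions of Theorems 1 and 3 meet with no logarithmic gap. Let $v$ solve

$$\dot v=-\frac{v^2}{v+\sigma^2}-2\lambda v+\omega,\qquad v(0)=1. \tag{29}$$

**Theorem 4**

Let $x=(\chi_1,\dots,\chi_N)^T/\sqrt N$, where the $\chi_i$ are iid with any fixed law of mean zero and variance one. Let $k=\lfloor tN\rfloor$ and $N\to\infty$.

(i) The NLMS algorithm (4) with $v_l=v(l/N)$ has error per weight tending to $v(t)$.

(ii) If $25N\log N\le M=o(N^2)$, then $D_k(M)\to v(t)$.

(iii) If $M\ge\theta N^2$ for any fixed $\theta>0$, then $\limsup D_k(M)<v(t)$.

Proof: Both $V_l$ and the NLMS error covariance commute with permutations. Both are bounded in norm: for NLMS, the transition matrices are contractions and the noise and drift add at most $C/N$ per step. Each therefore has the form $P=pI+p'\mathbf 1\mathbf 1^T/N$ with bounded coefficients.

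Now $\|x\|^2\to1$ in $L^1$ and $E(\mathbf 1^Tx)^2=1$. So $x^TPx-\operatorname{tr}P/N\to0$ in $L^1$, uniformly over such matrices. Taking traces in (3) shows that $D_l^*$ follows the Euler scheme for (29), with step $1/N$ and local error $o(1/N)$. Hence $D_k^*\to v(t)$.

In the same way, the NLMS error follows the Euler scheme for

$$\dot D=-(2\alpha-\alpha^2)D+\alpha^2\sigma^2-2\lambda D+\omega,\qquad \alpha=\frac v{v+\sigma^2}. \tag{30}$$

Its solution is $D=v$, which proves (i).

For (ii), write $x=x'+x''$, where $x'$ is formed from the centered variables $\chi_i1_{\{|\chi_i|\le b\}}$. Hoeffding's lemma gives $E\exp\{N(q^Tx')^2/(4b^2)\}\le\sqrt2$ for each fixed $\|q\|\le1$. The variational formula for relative entropy then gives

$$\rho(R)\le\frac{8b^2(R+1)}N+2E\big[\chi_1^21_{\{|\chi_1|>b\}}\big]. \tag{31}$$

If $R=o(N)$, then $R\log(eN/R)=o(N)$. Since $b$ is arbitrary, Theorem 1 and Theorem 3(i) prove (ii).

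For (iii), we may assume $\theta\le\log2$. Taking $q$ to be the vector of signs of $x$ divided by $\sqrt N$ gives $\rho(N\log2)\ge(E|\chi_1|)^2/3$ for large $N$. By (10), $\rho(\theta N)$ stays away from zero.

The matrix $E[xx^T1_{\{\|x\|\le2\}}]$ commutes with permutations, is at most $I/N$, and has trace tending to 1. Its eigenvalue on $\mathbf 1^\perp$ is thus $(1-o(1))/N$. The central limit theorem gives the same along $\mathbf 1$. So (25) holds with $L=2$, and Theorem 3(ii) applies. ∎

Remark: In the stationary case, (29) integrates to $\sigma^2/v-\log v=t+\sigma^2$. As $\sigma\to0$ this tends to $v=e^{-t}$, the curve belonging to the ratio $1-1/N$ of [1]. In that order of limits, the ratio is optimum among all algorithms with subquadratic memory.

## NONSTATIONARY OPTIMAL ADJUSTMENT GAIN

If the elements have finite kurtosis $\gamma$, then $E[\|x\|^2xx^T]=(N+\gamma-1)I/N^2$. The trace recursion for the LMS algorithm $w_{l+1}=a(w_l+\mu_lx_le_l)$ with $\mu_l=\alpha(l/N)$ is again an Euler scheme for (30). LMS therefore attains the same optimum curve.

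For a random walk, where $\lambda=0$ and $\omega>0$, letting $t\to\infty$ in (29) gives

$$v_\infty=\frac{\omega+\sqrt{\omega^2+4\omega\sigma^2}}2,\qquad \alpha^*=\frac{v_\infty}{v_\infty+\sigma^2}. \tag{32}$$

For slow drift, $\alpha^*\approx\sqrt\omega/\sigma$, which is the square-root rule of [2]. With $N\to\infty$ taken first, Theorem 4 shows that no algorithm with subquadratic memory tracks better than (32), at any drift rate.

## STRUCTURED INPUTS

The following inputs satisfy $\|x\|=1$ and $E[xx^T]=I/N$. They all have the NLMS curve (29), but their memory thresholds differ.

*Product inputs.* Let $x$ be the normalized Kronecker product of $p$ independent uniform sign vectors of length $n$, with $p$ fixed and $N=n^p$. Conditioning on all factors but one gives $E\exp\{n(q^Tx)^2/4\}\le\sqrt2$ for fixed $\|q\|\le1$. Hence $\rho(R)\le4(R+1)/n$, while $\rho(pn\log2)=1/2$. NLMS cannot be beaten asymptotically with memory $o(N^{1+1/p}/\log N)$. It can be beaten with memory $\theta N^{1+1/p}$ for every fixed $\theta>0$.

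*Four-wise independent signs.* These can be generated from $O(\log N)$ random bits [14], so memory $O(N\log N)$ beats NLMS. Their moments through order four equal those of iid signs, for which Theorem 4 requires order $N^2$. The convergence matrices of [1] are identical for the two inputs.

*Coordinate inputs.* Let $x$ be uniform on the coordinate vectors, with $\omega=\lambda=0$. A unit vector has at most $\sqrt N$ squared coordinates exceeding $N^{-1/2}$, so Fano's inequality gives $\rho(R)\to0$ for fixed $R$. Theorem 3 shows that the posterior mean beats NLMS by a constant. That mean depends only on a visit count and an output sum for each coordinate. Capping and rounding these approximates it to any fixed accuracy with memory $O(N)$. Thus the logarithm in (11) cannot simply be deleted.

## CONCLUSION

For independent input vectors and a noisy Gaussian system observed over $O(N)$ steps, the optimality of NLMS is governed by the compressibility of a single input vector. Theorems 1 and 3 locate the memory threshold within a logarithmic factor for inputs that excite all directions. For iid elements of finite variance the threshold has order $N^2$, and (29) is the optimum curve below it. Exactly noiseless observations and dependent inputs, including tapped delay lines, are not covered. The improving algorithm of Theorem 3 is limited in memory but not in computation.
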